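\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tab}{\hspace*{0.25in}}
\newcommand{\lno}[1]{\par\noindent\makebox[2em][l]{#1.}}
\newcommand{\rem}[1]{\hfill\mbox{\em ---#1}}

\title{The Number of Rounds Needed for Mixed Packing and Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many rounds of communication
it takes to solve a mixed packing and covering problem to fixed relative
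accuracy when its variables, possibly exponentially many, are divided among
processors of unlimited power.

With $m$ packing constraints, every randomized protocol with messages of
polynomial length needs $\Omega(\sqrt{m/\log m})$ rounds to come within any
constant factor. Nothing is assumed about what the processors compute or
what they send.

A deterministic algorithm nearly matches this bound. With $k$ processors it
takes $O(\sqrt{m_p}\,\log(mk)\log(k/\eps)/\eps^2)$ rounds, where $m_p$ counts
only the packing constraints. Young asked in 2001 whether polylogarithmically
many iterations can suffice for exponentially many variables. In this model
the answer is no for packing and yes for covering.

As a consequence, the best approximation ratio of an $r$-round combinatorial
auction with $m$ items and general valuations is
$\tilde\Theta(\sqrt m+m/r^2)$. The optimal ratio thus takes about $m^{1/4}$
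rounds, where earlier lower bounds for auctions were at most logarithmic.
For XOS valuations, $O(\log^2 m)$ rounds bring the ratio within any fixed
distance of the optimal $e/(e-1)$.
\end{abstract}

\section{Background}

A {\em mixed packing and covering problem} asks for $x\ge0$ with
$Px\le\mathbf 1$ and $Cx\ge\mathbf 1$, where $P$ and $C$ are non-negative.
Let $m$ be the number of constraints and $n$ the number of variables.
Extending work of Luby and Nisan \cite{LN}, Young \cite{Young} gave a parallel
algorithm that meets the constraints within a factor $1\pm\eps$ in
$O(\log^2(m)\log(n\log(m)/\eps)/\eps^4)$ iterations, whatever the size of the
coefficients.

Lagrangian relaxation is especially useful when there is a variable for
every path, schedule or bundle. Then $\log n$ can be polynomial in $m$.
Young ended his paper by asking for a parallel algorithm that needs only
$\mathrm{polylog}(m)$ iterations in this case too.

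The dependence on $\eps$ has since been improved to $\eps^{-3}$ for mixed
problems \cite{MRWZ} and to $\eps^{-1}$ for pure ones \cite{DK}, but these
bounds still grow with $\log n$. Bounds that are free of $n$ have typically
been linear in $m$ (Garg and K\"onemann \cite{GaK}, Jansen \cite{Jansen}) or in
the number $k$ of blocks into which the problem decomposes (Grigoriadis and
Khachiyan \cite{GrK}, Kolmogorov \cite{Kol}).

The lower bounds in this literature restrict the algorithm. Grigoriadis and
Khachiyan \cite{GrK} consider classes of price-directive methods. Klein and
Young \cite{KY} count calls to a linear-optimization oracle, and Diakonikolas
and Kornowski \cite{DK} count matrix-vector products. Lower bounds for parallel
convex optimization \cite{Nem,BJLLS} assume a local oracle. Such results leave
open the possibility that a better subproblem, or a more informative message,
would remove the obstacle.

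Unrestricted protocols have been studied for auctions, starting with
Dobzinski, Nisan and Oren \cite{DNO}. Alon, Nisan, Raz and Weinstein
\cite{ANRW} proved a multi-round lower bound for matching, which Braverman and
Oshman \cite{BO} improved. Assadi \cite{Assadi} showed that subadditive bidders
need $\Omega(\log m/\log\log m)$ rounds for a polylogarithmic ratio.

Our main result is a polynomial lower bound for unrestricted protocols
(Theorem~\ref{thm:gap} and Corollary~\ref{cor:lower}). We know of no earlier
one for approximate packing or for welfare maximization. It also shows that
the factor $\log n$ in Young's bound is necessary until $\log n$ reaches about
$\sqrt m$. We then give an algorithm showing that the bound is nearly tight
and that only the packing constraints are responsible for it
(Theorem~\ref{thm:alg}).

We borrow several techniques. The lower bound uses {\em round elimination}
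\cite{MNSW,SV} and, like \cite{ANRW,Assadi}, hides the relevant part of each
input among decoys. In those two papers each eliminated round multiplies the
number of items. In our construction it only adds to the number, and this is
what makes the bound polynomial. The algorithm uses {\em variable-size
increments} \cite{GaK,Young}, {\em truncated multiplicative steps} \cite{AO},
and the {\em width-reduction} argument of Christiano et al.\ \cite{CKMST}. It
smooths the dual problem \cite{Nes} with {\em exponents close to~1}, a device
used for multicommodity flow by Chen and Ye \cite{CY} and by Chen, Graur and
Sidford \cite{CGS}.

The two results on auctions appear as examples at the end.

\section{Packing and Covering in Blocks}

There are $k$ {\em blocks}. Block $a$ consists of a polyhedron $\cP_a$ in a
non-negative orthant and non-negative matrices $P_a$ and $C_a$, with $m_p$ and
$m_c$ rows respectively. Let $m=m_p+m_c$. By adding a zero packing row if
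necessary, we assume $m_p\ge1$ and $m\ge 2$.

\medskip\noindent{\sc Mixed Packing and Covering in Blocks:}
Given $\eps>0$, find $x_a\in\cP_a$ for $a=1,\dots,k$ with
\[\textstyle
\sum_a P_ax_a\le(1+\eps)\mathbf 1
\quad\text{and}\quad
\sum_a C_ax_a\ge(1-\eps)\mathbf 1,
\]
or report correctly that the instance is {\em infeasible}, meaning that no
such vectors exist for $\eps=0$.

\medskip
When each $\cP_a$ is the whole orthant, this is Young's problem with its
columns divided into $k$ groups. We call this the {\em standard form}. The
lower bound holds for the standard form, and the algorithm works in general.

\begin{definition}
In an {\em $r$-round, $B$-bit protocol}, processor $a$ is given block $a$. In
each round all processors simultaneously write $B$ bits each on a public
board. A message is an arbitrary function of the sender's block, the earlier
contents of the board, and public and private random coins. The verdict
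(`infeasible' or not) is a function of the final board and the public coins.
If a solution is found, processor $a$ outputs $x_a$.
\end{definition}

Young does not define an iteration formally. We take it to be a round, or a
constant number of rounds. A batch of calls to a column-pricing oracle is a
round, because each processor can post its best column for each price vector.
So is a step of the algorithms in \cite{LN,Young}, in which each variable is
updated from its own column and public data, and the row totals are then
summed to finite precision. A round may also involve solving any convex or
integer program within each block. An operation on all blocks jointly is
allowed only if it can be carried out by communication.

Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $m$
and $k$, but not in $n$.

\section{Lower Bound for Packing}\label{sec:lower}

The hard instances are set-packing problems. Each processor holds a tree, and
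each root-to-leaf path in it describes a set. One path in each tree is
{\em hidden}. Any path that leaves the hidden path picks up some {\em traps},
which are a few elements shared by all the processors. So a large packing, if
there is one, must use hidden paths, and whether there is one depends only on
the labels of their leaves.

On its own, each tree is uniformly random and says nothing about its hidden
path. By comparing their root labels, the processors can find the first traps
and the first step of each hidden path. We will show that they cannot advance
faster than one step per round.

Fix positive integers $k$, $r$ and $B$, and let
\[
D=64r^2k^3B,\qquad s=\lceil 8\ln D\rceil .
\]
Fix words $\omega^1,\dots,\omega^D\in\{0,1\}^s$, any two of which differ in at
least $s/4$ places. They can be chosen greedily, since by Hoeffding's
inequality a Hamming ball of radius $s/4$ holds at most a fraction
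$e^{-s/8}\le1/D$ of the cube.

\paragraph{Trees and sets.}
The {\em elements} are the triples $(h,j,z)$ with $0\le h\le r$, $j\in[s]$ and
$0\le z\le k$. A {\em tree} is a complete $D$-ary tree with labeled nodes.
The label $\lambda$ of an internal node gives, for each $j\in[s]$, two distinct
numbers $\lambda(j,0),\lambda(j,1)\in\{0,\dots,k\}$. The label of a leaf gives
one number $\lambda(j)\in\{0,\dots,k\}$ for each $j$. A tree is {\em uniform}
if its labels are independent and uniformly distributed.

In a tree of height $r$, a root-to-leaf path describes a set of $(r+1)s$
elements. If the path goes from a node of height $h$ with label $\lambda$ to
the $d$th child, the set contains $(h,j,\lambda(j,\omega^d_j))$ for every $j$.
If the path ends at a leaf with label $\lambda$, the set contains
$(0,j,\lambda(j))$ for every $j$. Note that all nodes of one height draw on the
same $(k+1)s$ elements.

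\paragraph{The two distributions.}
For $b\in\{\yes,\no\}$ we define a distribution $\cD^b_h$ on $k$-tuples of
trees of height $h$. For each height, draw fresh, independent, uniformly
random permutations $\psi_{h,1},\dots,\psi_{h,s}$ of $\{0,\dots,k\}$. The
{\em traps} are the elements $(h,j,\psi_{h,j}(0))$.

For $h=0$, processor $a$ gets a single leaf. Its label is
$\lambda_a(j)=\psi_{0,j}(a)$ if $b=\yes$, and $\lambda_a(j)=\psi_{0,j}(0)$ if
$b=\no$.

For $h\ge1$, draw independent uniform indices $\pi_1,\dots,\pi_k\in[D]$, and
define root labels by
\[
\lambda_a\bigl(j,\omega^{\pi_a}_j\bigr)=\psi_{h,j}(a),\qquad
\lambda_a\bigl(j,1-\omega^{\pi_a}_j\bigr)=\psi_{h,j}(0).
\]
Independently draw $X=(X_1,\dots,X_k)$ from $\cD^b_{h-1}$. The tree $W_a$ of
processor $a$ has root label $\lambda_a$. Its $\pi_a$th subtree is $X_a$, and
its other $D-1$ subtrees are fresh independent uniform trees. Its hidden path
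goes to child $\pi_a$ and continues along the hidden path of $X_a$. The
processor is given $W_a$ but not $\pi_a$.

At height $r$, let $\cF_a$ be the family of sets described by $W_a$. A
{\em fractional packing} gives non-negative weights to the sets of
$\cF_1,\dots,\cF_k$ so that each element carries total weight at most~1. Its
{\em value} is the sum of the weights.

\begin{lemma}\label{lem:gap}
Under $\cD_r^{\yes}$ there are always pairwise disjoint sets
$S_1\in\cF_1,\dots,S_k\in\cF_k$. Under $\cD_r^{\no}$ every fractional packing
has value at most $4(r+1)$.
\end{lemma}

\begin{proof}
In the first case the hidden path of processor $a$ describes the set of all
$(h,j,\psi_{h,j}(a))$. These sets are disjoint because each $\psi_{h,j}$ is a
permutation.

In the second case a hidden path picks up $s$ traps at its leaf. Any other
path leaves the hidden path at some node by taking a child $d\ne\pi_a$. There
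it picks up a trap for each $j$ with $\omega^d_j\ne\omega_j^{\pi_a}$. So every
set contains at least $s/4$ of the $(r+1)s$ traps. Summing the constraints of
the traps gives the bound.
\end{proof}

Next we check that no processor learns anything from its own tree.

\begin{lemma}\label{lem:marg}
Under $\cD_h^b$, each processor's tree is uniform. For $h\ge1$, the tree $W_a$
is independent of $\pi_a$.
\end{lemma}

\begin{proof}
For $h=0$ this is clear. For $h\ge1$, condition on $\pi_a$. The pairs
$(\psi_{h,j}(a),\psi_{h,j}(0))$ are independent uniform pairs of distinct
numbers, and they remain so when some of them are reversed. So $\lambda_a$ is
uniform. By induction $X_a$ is uniform, and it is independent of
$(\lambda_a,\pi_a)$ and of the other subtrees. Thus $W_a$ is uniform for each
value of $\pi_a$.
\end{proof}

Consider protocols whose verdict is `accept' or `reject'. Let $\adv(h)$ be the
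largest difference between the probabilities with which an $h$-round, $B$-bit
protocol accepts under $\cD_h^{\yes}$ and under $\cD_h^{\no}$. A protocol with
no rounds sees no input, so $\adv(0)=0$.

\begin{lemma}[round elimination]\label{lem:elim}
For $h\ge1$, $\ \adv(h)\le\adv(h-1)+2\sqrt{kB/D}$.
\end{lemma}

\begin{proof}
Take an $h$-round protocol that attains $\adv(h)$. By fixing its coins we may
assume it is deterministic. Let $M_a$ be the first message of processor $a$,
which is a function of $W_a$. Write $Z_a=(\lambda_a,\pi_a)$ and
$Z=(Z_1,\dots,Z_k)$, and let $W_a^1,\dots,W_a^D$ be the subtrees of $W_a$.

By Lemma~\ref{lem:marg}, $\pi_a$ is independent of $(W_a,M_a)$, and the
subtrees are independent given $\lambda_a$. Hence, measuring information in
bits,
\begin{equation}\label{eq:info}
I(M_a;X_a\mid Z_a)
=\frac1D\sum_{d=1}^D I(M_a;W_a^d\mid\lambda_a)
\le\frac1D\,I(M_a;W_a^1,\dots,W_a^D\mid\lambda_a)
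\le\frac BD .
\end{equation}

Given $(Z,X)$, the trees $W_a$ are independent, and the law of $W_a$ depends
only on $(Z_a,X_a)$. So, for either $b$, the joint law of $(Z,X,M,W)$ is
\begin{equation}\label{eq:law}
\Pr(Z)\;\cD^b_{h-1}(X)\;\prod_{a}\Pr(M_a\mid Z_a,X_a)\,
\Pr(W_a\mid Z_a,X_a,M_a).
\end{equation}
The law of $Z$ does not depend on $b$. By Lemma~\ref{lem:marg}, neither does
the joint law of $(Z_a,X_a,M_a,W_a)$ for any single $a$. We can therefore
define the following $(h-1)$-round protocol on input $X$.
\begin{enumerate}
\item Use public coins to draw $Z$, and then to draw each $M_a$ independently
from $\Pr(M_a\mid Z_a)$.
\item Processor $a$ privately draws $W_a$ from $\Pr(W_a\mid Z_a,X_a,M_a)$. If
the condition has probability zero, it picks any tree.
\item Run rounds $2,\dots,h$ of the given protocol on the trees $W_a$, as if
$M_1,\dots,M_k$ had been written in round~1, and return its verdict.
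\end{enumerate}
When $X\sim\cD^b_{h-1}$, the law of $(Z,X,M,W)$ in this protocol is
(\ref{eq:law}) with each factor $\Pr(M_a\mid Z_a,X_a)$ replaced by
$\Pr(M_a\mid Z_a)$. The relative entropy of (\ref{eq:law}) with respect to this
law is $\sum_aI(M_a;X_a\mid Z_a)$, which is at most $kB/D$ by (\ref{eq:info}).
By Pinsker's inequality the two laws are within total variation distance
$\sqrt{kB/D}$.

In both protocols the verdict is the same function of $(M,W)$. So for each $b$
the acceptance probability changes by at most $\sqrt{kB/D}$.
\end{proof}

Applying the lemma $r$ times gives $\adv(r)\le2r\sqrt{kB/D}=1/(4k)$. With
Lemma~\ref{lem:gap}, this proves the main theorem.

\begin{theorem}\label{thm:gap}
For all $k,r,B\ge1$ there are an integer $s=O(\log(2rkB))$ and two
distributions on $k$-tuples of set families, over $(r+1)(k+1)s$ elements and
with $2^{O(rs)}$ sets in all, such that:
\begin{enumerate}
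\item under the first, one set can always be chosen from each family so that
the chosen sets are disjoint;
\item under the second, every fractional packing has value at most $4(r+1)$;
\item the acceptance probabilities of any $r$-round, $B$-bit protocol under the
two distributions differ by at most $1/(4k)$.
\end{enumerate}
\end{theorem}

For $\alpha\ge1$, say that a protocol for the standard form has {\em ratio
$\alpha$} if it distinguishes, with probability at least $2/3$, feasible
instances from those in which no $x\ge0$ has $Px\le\alpha\mathbf 1$ and
$Cx\ge\frac12\mathbf 1$. Any solver with $\eps\le1/2$ has ratio $3/2$.

\begin{corollary}\label{cor:lower}
Let $L=\log(2kB)$. Consider standard-form instances with at most $k$ blocks,
$n$ variables and $m_p$ packing constraints, and with one covering constraint.
Every $B$-bit protocol with ratio $\alpha$ on these instances uses
\[
\Omega\left(\min\left\{\frac k\alpha,\ \frac{\log n}{L},\
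\sqrt{\frac{m_p}{\alpha L}}\right\}\right)
\]
rounds.
\end{corollary}

\begin{proof}
Let $r$ be a small constant times the minimum, rounded down. We may assume
$r\ge1$. Apply Theorem~\ref{thm:gap} with $k'=\lfloor8\alpha(r+1)\rfloor+1$
families. Then $k'\le k$ and $s=O(L)$, so there are $O(\alpha r^2L)\le m_p$
elements and $2^{O(rL)}\le n$ sets.

Let $P$ be the incidence matrix, and let the covering constraint be
$\sum_jx_j/k'\ge1$. Instances from the first distribution are feasible. In
those from the second, $Px\le\alpha\mathbf 1$ implies
$\sum_jx_j/k'\le4\alpha(r+1)/k'<1/2$. An $r$-round protocol with ratio $\alpha$
would give $\adv(r)\ge1/3$, a contradiction.
\end{proof}

In particular, polylogarithmically many rounds are not enough for packing.
Even with $2^{m^{0.9}}$ bits per message, a constant ratio needs
$\Omega(m^{0.05})$ rounds.

\section{Parallel Algorithm}\label{sec:alg}

Assume $\eps\le1/10$. We index the packing and covering rows together by
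$i\in[m]$, and set $\sigma_i=1$ for packing rows and $\sigma_i=-1$ for covering
rows. Let $K_a$ be the set of $g\in[\eps/k,1]^m$ for which some {\em witness}
$x\in\cP_a$ satisfies
\[
(P_ax)_i\le g_i\ \text{ on packing rows},\qquad
(C_ax)_i+\eps/k\ge g_i\ \text{ on covering rows}.
\]
This set is a polytope. Let $\gamma=\eps/\ln(k/\eps)$, so that
$e^{-\eps}\le t^\gamma\le1$ for $t\in[\eps/k,1]$.

\begin{definition}
Let $\phi_i(t)=t^{1+\sigma_i\gamma}$. Given positive weights $w_1,\dots,w_m$,
the {\em response} of block $a$ is the point $g_a\in K_a$ that minimizes the
strictly convex function $\sum_i\sigma_iw_i\phi_i(g_{ai})$. Define
\[\textstyle
\ell_i^*=\sum_a\phi_i(g_{ai}),\qquad
V(w)=\sum_i\sigma_iw_i\ell_i^*,\qquad
|w|=\sum_iw_i .
\]
We call $\ell_i^*$ the {\em load} on row $i$. Note that $V(w)$ is the sum of
the $k$ minima.
\end{definition}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
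{\bf in:} blocks $(\cP_a,P_a,C_a)$, $\eps\le1/10$

{\bf out:} `infeasible' or $x_a\in\cP_a$ with
$\sum_aP_ax_a\le1+O(\eps)$ and $\sum_aC_ax_a\ge1-O(\eps)$
\smallskip

\lno{0} If some $K_a$ is empty, return `infeasible'.
\lno{1} Let $N=2\ln(2mk)/\eps$, \ $\theta=\gamma/6$, \
$\eta=\eps\theta/(12(k+2))$.
\lno{2} Set $w_i\leftarrow1$ on packing rows and $w_i\leftarrow1/(mk)$ on
covering rows. Set $\tau\leftarrow0$, $x_a\leftarrow0$.
\lno{3} While $\tau<N$ do:
\lno{4a}\tab Each block $a$ computes its response $g_a$ and a witness
$\hat x_a$,
\lno{4b}\tab\tab and posts each $\phi_i(g_{ai})$, rounded down to a multiple of
$\eta/k$. \rem{one round}
\lno{5a}\tab Let $\ell_i$ be the sum of the numbers posted for row $i$.
\rem{$\ell_i^*-\eta\le\ell_i\le\ell_i^*$}
\lno{5b}\tab Let $u_i=\sigma_i(\ell_i-1)-3\eps$ and $G=-\sum_iw_iu_i$.
\rem{violations and slack}
\lno{6}\tab If $G<\eps|w|$, return `infeasible'.
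\lno{7a}\tab Let $\delta$ be the largest number in $(0,\theta]$ such that
\rem{step size}
\lno{7b}\tab\tab $\delta u_i\le\theta$ for every $i$,
\lno{7c}\tab\tab and $\sum_{i:\,\delta u_i<-\theta}w_i|u_i|\le G/2$.
\lno{8a}\tab Set $w_i\leftarrow w_i(1+\Delta_i)$, where
$\Delta_i=\max\{\delta u_i,-\theta\}$. \rem{truncated step}
\lno{8b}\tab Add $\delta G/(2m_p)$ to the weight of each packing row.
\lno{9}\tab Set $x_a\leftarrow x_a+\delta\hat x_a$ for each $a$, and
$\tau\leftarrow\tau+\delta$.
\lno{10} Return the vectors $x_a/\tau$.
\end{minipage}}
\caption{The algorithm. Every processor computes the weights from the board,
so only lines 0 and 4b communicate.}
\label{fig:alg}
\end{figure}

The algorithm is shown in Fig.~\ref{fig:alg}. It averages the responses to a
sequence of weight vectors. A step is short when some rows have very large
loads. With linear responses, changing the weights of those rows might achieve
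almost nothing, since the blocks could switch to different rows at nearly the
same cost. The exponents $1\pm\gamma$ prevent this, so that every short step
reduces the slack $G$.

Packing and covering rows behave differently here. Excess coverage can be
ignored unless it accounts for half of $G$ (line~7c). A single overloaded
packing row, however, shortens the step (line~7b), and its weight may be only
about $G/m_p$. This is the source of the factor $\sqrt{m_p}$.

The first lemma makes the effect of the exponents precise. It holds for any
non-empty compact convex sets $K_a\subseteq(0,1]^m$ and any
$0<\gamma\le1/10$.

\begin{lemma}[smoothness]\label{lem:smooth}
If $w_i'=w_i(1+\Delta_i)$ with $|\Delta_i|\le\gamma/4$ for all $i$, then
\[\textstyle
V(w')\ \ge\ V(w)+\sum_iw_i\ell_i^*\,(\sigma_i\Delta_i-\Delta_i^2/\gamma).
\]
\end{lemma}

\begin{proof}
Both sides are sums over blocks, so consider one block. Let $g$ and $g'$ be its
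responses to $w$ and $w'$. Put $q_i=1+\sigma_i\gamma$ and $t_i=g_i'/g_i$. The
optimality of $g$ gives $\sum_i\sigma_iw_iq_i\phi_i(g_i)(t_i-1)\ge0$.
Subtracting this sum,
\[\textstyle
\sum_i\sigma_iw_i'\phi_i(g_i')\ \ge\
\sum_iw_i\phi_i(g_i)\cdot
\sigma_i\bigl[(1+\Delta_i)t_i^{q_i}-q_i(t_i-1)\bigr].
\]
Drop the index $i$. The function
$t\mapsto\sigma[(1+\Delta)t^q-q(t-1)]$ is convex for $t>0$. Its minimum is at
$t_0=(1+\Delta)^{-\sigma/\gamma}$, where its value is $\sigma+\gamma(1-t_0)$.

For $|\Delta|\le\gamma/4$, the second derivative of $t_0$ with respect to
$\Delta$ is at most
$(1+\gamma)\gamma^{-2}(1-\gamma/4)^{-(1/\gamma+2)}\le2/\gamma^2$. So
$t_0\le1-\sigma\Delta/\gamma+\Delta^2/\gamma^2$, and the minimum is at least
$\sigma+\sigma\Delta-\Delta^2/\gamma$. Substituting this above proves the
lemma.
\end{proof}

We record some bounds that follow from $0\le\ell_i\le k$. For every row,
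$|u_i|\le\ell_i+2\le k+2$ and $\ell_i\le|u_i|+2$. Packing rows have $u_i\ge-2$,
and covering rows have $u_i<1$. The sum in line~7c is non-decreasing and
left-continuous in $\delta$, so line~7 is well defined. Its choice satisfies
\begin{equation}\label{eq:step}
\delta\ge\frac{\theta}{k+2},\qquad
|\Delta_i|\le\theta\min\{1,|u_i|\},\qquad
u_i\Delta_i\ge0 .
\end{equation}
Let $G^*(w)=\sum_iw_i(\sigma_i+3\eps)-V(w)$. This is the value that $G$ would
have without rounding, so $|G-G^*(w)|\le\eta|w|$.

\begin{lemma}\label{lem:correct}
The total weight $|w|$ never increases, and the output of the algorithm is
correct.
\end{lemma}

\begin{proof}
By line~7c, line~8a changes $|w|$ by at most
$\delta\sum_iw_iu_i+\delta G/2=-\delta G/2$. Line~8b adds $\delta G/2$. So
$|w|$ does not increase.

Suppose the instance has a feasible solution $x^*$. Define $g^*_a\in K_a$ by
$g^*_{ai}=\max\{\eps/k,(P_ax^*_a)_i\}$ on packing rows and
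$g^*_{ai}=\min\{1,(C_ax_a^*)_i+\eps/k\}$ on covering rows. Then
$\sum_a\phi_i(g^*_{ai})$ is at most $1+\eps$ on packing rows and at least $1$
on covering rows. Hence $V(w)\le\sum_iw_i(\sigma_i+\eps)$ and
$G\ge(2\eps-\eta)|w|\ge\eps|w|$. So the algorithm does not return `infeasible'.

Now suppose it reaches line~10. Each $x_a/\tau$ is an average of witnesses, so
it lies in $\cP_a$. Each weight starts at $1/(mk)$ or more and ends at $m$ or
less. In every iteration
\[
\ln(1+\Delta_i)\ \ge\ \Delta_i-\theta|\Delta_i|\ \ge\ \delta(u_i-\theta|u_i|),
\]
because $y-\theta|y|$ is increasing in $y$ and $\Delta_i\ge\delta u_i$. Summing
over the iterations gives
$\sum\delta(u_i-\theta|u_i|)\le\ln(m^2k)\le\eps\tau$.

Let $\bar\ell_i$ be the average of $\ell_i$ over the iterations, weighted by
$\delta$. Since $\theta\le\eps$, we get
$\sigma_i(\bar\ell_i-1)\le6\eps+\eps\bar\ell_i$. So a packing row of the output
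has total at most $e^{\eps}(\bar\ell_i+\eta)\le1+O(\eps)$, and a covering row
has total at least $e^{-\eps}\bar\ell_i-\eps\ge1-O(\eps)$.
\end{proof}

Define the {\em progress} of an iteration that passes line~6 to be
$\rho=\sum_iw_iu_i\Delta_i/(2G)$. By (\ref{eq:step}), every term of this sum is
non-negative.

\begin{lemma}\label{lem:descent}
The value of $G$ in the next iteration is at most $(1+\delta-\rho)G$. At
line~6 of every iteration, each packing row has $w_i\ge G/(6m_p)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to line~8a, and replace $\ell_i^*$ by $\ell_i$ at
a total cost of at most $\eta|w|$. This shows that the line changes $G^*$ by at
most
\[\textstyle
\eta|w|-\sum_iw_i\,(u_i\Delta_i-\ell_i\Delta_i^2/\gamma).
\]
By (\ref{eq:step}),
$\ell_i|\Delta_i|\le(|u_i|+2)\,\theta\min\{1,|u_i|\}\le3\theta|u_i|
=\gamma|u_i|/2$. So the change is at most $\eta|w|-\rho G$.

Raising packing weights cannot decrease $V$, so line~8b increases $G^*$ by at
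most $(1+3\eps)\delta G/2\le3\delta G/4$. Passing between $G$ and $G^*$, before
and after the iteration, costs at most $2\eta|w|$. By line~6 and
(\ref{eq:step}), the rounding errors total at most
$3\eta|w|\le3\eta G/\eps\le\delta G/4$. This proves the first claim.

The second claim holds at the start, when $G\le2m_p+3$. If it holds in one
iteration, then in the next each packing weight is at least
\[
(1-2\delta)\frac{G}{6m_p}+\frac{\delta G}{2m_p}=\frac{(1+\delta)G}{6m_p}.
\]
By the first claim, this is enough.
\end{proof}

\begin{lemma}\label{lem:progress}
Every iteration that passes line~6 has $\delta+\rho\ge\theta/(4\sqrt{m_p})$.
\end{lemma}

\begin{proof}
This is clear if $\delta=\theta$, so assume $\delta<\theta$.

Suppose $\delta u_i=\theta$ for some $i$. Then $u_i>1$, so $i$ is a packing
row. By Lemma~\ref{lem:descent},
$\rho\ge w_iu_i\theta/(2G)\ge\theta^2/(12m_p\delta)$. Hence
$\delta+\rho\ge2\sqrt{\delta\rho}\ge\theta/\sqrt{3m_p}$.

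Otherwise every slightly larger $\delta$ violates line~7c. So the rows with
$\delta u_i\le-\theta$ satisfy $\sum w_i|u_i|>G/2$. Each of them has
$\Delta_i=-\theta$, and therefore $\rho\ge\theta/4$.
\end{proof}

\begin{theorem}\label{thm:alg}
Mixed packing and covering in blocks has a deterministic protocol with
\[
O\bigl(\min\{k,\sqrt{m_p}\}\,\log(mk)\log(k/\eps)/\eps^2\bigr)
\]
rounds, regardless of the number of variables and the size of the
coefficients. In each round, each processor minimizes one separable convex
function over its polytope $K_a$ and writes $O(m\log(k/\eps))$ bits.
\end{theorem}

\begin{proof}
Run the algorithm with $\eps$ divided by a suitable constant. It is correct by
Lemma~\ref{lem:correct}. Number the iterations that pass line~6 from $1$ to
$T$. Then $\sum_{t<T}\delta_t<N$.

In iteration $t$ a packing weight is multiplied by at least
$1-2\delta_t\ge e^{-4\delta_t}$. So line~6 gives $G_T\ge\eps e^{-4N}$. On the
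other hand, Lemma~\ref{lem:descent} gives
$G_T\le6m_p\exp\sum_{t<T}(\delta_t-\rho_t)$. Together these imply
\[\textstyle
\sum_{t<T}(\delta_t+\rho_t)\le6N+\ln(6m_p/\eps)=O(N).
\]
By (\ref{eq:step}) and Lemma~\ref{lem:progress}, each term on the left is
$\Omega(\theta/\min\{k,\sqrt{m_p}\})$. The bound on $T$ follows. Each posted
number lies in $[0,1]$ and takes $O(\log(k/\eta))=O(\log(k/\eps))$ bits.
\end{proof}

Combining the theorem with Corollary~\ref{cor:lower} gives the answer to
Young's question in our model.

\begin{corollary}
Fix $\eps\le1/10$, allow any number of variables, and allow messages of length
polynomial in $m$ and $k$. Mixed packing and covering then takes
$\tilde\Theta(\min\{k,\sqrt{m_p}\})$ rounds. With a bounded number of packing
constraints, as in minimum-cost covering with a given budget,
$O(\log(mk)\log(2k))$ rounds suffice.
\end{corollary}

The term $\sqrt{m_p/\alpha}$ in Corollary~\ref{cor:lower} is also nearly
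tight. For an integer $\alpha\le m_p$, divide the packing rows into groups of
at most $\alpha$ and replace each group by its average. A feasible instance
stays feasible, and in $\tilde O(\sqrt{m_p/\alpha})$ rounds the algorithm meets
the original packing constraints within a factor $O(\alpha)$.

\section{Examples}

In a {\em combinatorial auction} there are $m$ items and $k$ bidders. Bidder
$a$ has a private monotone valuation $v_a$ on sets of items, with
$v_a(\emptyset)=0$. The goal is to find disjoint bundles $S_a$ of large
{\em welfare} $\sum_av_a(S_a)$. The allocation must be determined by the board
and the public coins. A protocol has ratio $\alpha$ if its expected welfare is
always at least $\OPT/\alpha$.

We take $k$, the message length and the bit length of the values to be
polynomial in $m$. As in \cite{DNO,Assadi}, the bidders follow the protocol.
Both protocols below begin with a round in which each bidder posts its value
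for the set of all items. We scale the largest of these values to~1, so that
$\OPT\ge1$.

\subsection{Auctions with General Valuations}

Nisan \cite{Nisan} proved that a ratio better than $k$ requires
$\exp(\Omega(m/k^2)-O(\log k))$ bits, even with randomization and any number of
rounds. So polynomial communication cannot beat a ratio of order
$\sqrt{m/\log m}$. We find how many rounds it takes to get near this limit.

\begin{corollary}\label{cor:auction}
For general valuations, the best ratio of an $r$-round protocol is
$\tilde\Theta(\sqrt m+m/r^2)$.
\end{corollary}

\begin{proof}
{\em Lower bound.} Given Nisan's bound, it is enough to prove a bound of
$\Omega(m/(r^2\log m))$ for $r\le m^{1/4}$. Apply Theorem~\ref{thm:gap} with
$r+1$ rounds and $k=\Theta(m/(r\log m))$, chosen so that there are at most $m$
elements. Let $v_a(S)$ be $1$ if $S$ contains a set of $\cF_a$, and $0$
otherwise.

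Run the auction, spend one more round announcing the values obtained, and
accept if the welfare exceeds $4(r+2)$. Under the second distribution this
never accepts. Under the first it therefore accepts with probability at most
$1/(4k)$. There the expected welfare is at most $4(r+2)+1/4$, while $\OPT=k$.

{\em Upper bound.} Giving all items to the top bidder has ratio $m$. So we may
assume that $r$ exceeds a large constant times $\log m$. Let $d\ge1$ be the
integer part of $\min\{\sqrt m,\,cr/\log m\}$, for a small constant $c$.

Bundles worth less than $1/(2m)$ contribute at most $1/2$ to the optimum. So
for one of $O(\log m)$ thresholds $t=1,\frac12,\frac14,\dots$, an optimal
allocation has $\kappa$ bundles worth at least $t$ each, where
$\kappa t=\Omega(\OPT/\log m)$. We try all thresholds in parallel.

Call a pair $(a,S)$ {\em good} if $v_a(S)\ge t$. Two pairs {\em conflict} if
they share a bidder or an item. It suffices to find
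$\Omega(\kappa/(\sqrt m+m/(dr)))$ good pairs without conflicts. One of the
following size ranges contains at least $\kappa/3$ of the optimal bundles. We
run a procedure for each range and keep the best outcome.

\begin{itemize}
\item {\em Sizes above $\sqrt m$.} Here $\kappa\le3\sqrt m$, so giving all items
to the top bidder is enough.

\item {\em Sizes in $(d,\sqrt m]$.} Here $\kappa\le3m/d$. In each round, every
unserved bidder posts a good bundle of at most $\sqrt m$ unallocated items, if
it has one, and one posted bundle is allocated. Each allocation conflicts with
at most $\sqrt m+1$ optimal pairs. So the procedure finds
$\Omega(\min\{r,\kappa/\sqrt m\})$ pairs, and $r\ge\kappa dr/(3m)$.

\item {\em Sizes at most $d$.} Run Luby's algorithm \cite{Luby} on the conflict
graph of the good pairs with $|S|\le d$. In each step it gives the surviving
vertices random priorities, selects the local minima, and deletes them and
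their neighbors. On $n$ vertices it uses $O(\log n)$-bit priorities and finds a
maximal independent set in $O(\log n)$ steps in expectation.

A step takes two rounds. Each bidder first posts, for each item, the least
priority among its surviving pairs that contain the item. It then posts its
selected pair, if any. Since $n\le k(m+1)^d$, the algorithm finishes in the
available rounds with probability at least $1/2$. Each selected pair conflicts
with at most $d+1$ optimal pairs, so a maximal independent set has
$\Omega(\kappa/d)=\Omega(\kappa/\sqrt m)$ pairs.\qedhere
\end{itemize}
\end{proof}

\subsection{Auctions with XOS Valuations}

A valuation is {\em XOS} if $v(S)=\max_f\sum_{j\in S}f_j$, where $f$ ranges over
a family of non-negative vectors called {\em clauses}. Monotone submodular
valuations are a special case. With polynomial communication the best ratio is
$e/(e-1)$ \cite{DNS,Feige}, obtained by rounding a linear program. The protocol
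of \cite{DNO} has a polylogarithmic ratio after $O(\log m)$ rounds. XOS welfare
is a coverage problem, so the covering side of our analysis applies.

\begin{corollary}
For XOS valuations and $\eps\le1/10$, there is a protocol with
$O(\log^2(m/\eps)/\eps^3)$ rounds, messages of length polynomial in $m/\eps$,
and expected welfare at least $(1-1/e-O(\eps))\OPT$.
\end{corollary}

\begin{proof}
Let $U$ be the set of pairs $(j,h)$, where $j$ is an item and $h\le m/\eps$ is a
positive integer. A clause $f$ {\em covers} $(j,h)$ if $f_j\ge h\eps/m$. Suppose
each bidder names one clause, and each item goes to a bidder whose clause
covers the most pairs for that item. The welfare is then at least $\eps/m$
times the number of pairs covered. The clauses that support an optimal
allocation cover some $\kappa\ge1$ pairs with $\kappa\eps/m\ge(1-\eps)\OPT$. So
it suffices to cover $(1-1/e-O(\eps))\kappa$ pairs in expectation.

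{\em The protocol.} Treat each $i\in U$ as a covering row. Let
$\beta=\eps/(k|U|)$, $\gamma=\eps/\ln(1/\beta)$ and $\theta=\gamma/6$. Let $K_a$
consist of the $g\in[\beta,1]^U$ for which some distribution on the clauses of
bidder $a$ (the witness) covers each $i$ with probability at least $g_i-\beta$.

Start with all $w_i=1$ and $\tau=0$. In each round the bidders post their
responses as in Fig.~\ref{fig:alg}, with $\eta=\eps/|U|$. Let
$H=\sum_iw_i\ell_i$, and stop if $H\le\eps$. Otherwise take the largest
$\delta\le1-\tau$ with $\sum_{i:\,\delta\ell_i>\theta}w_i\ell_i\le\eps H$.
Multiply each $w_i$ by $1-\min\{\delta\ell_i,\theta\}$, add $\delta$ to $\tau$,
and stop if $\tau=1$.

At the end, each bidder independently picks round $t$ with probability
$\delta_t$ and draws a clause from that round's witness. With the remaining
probability it picks any clause. It posts the pairs that its clause covers.

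{\em Rounds.} Let $H^*=-V(w)$, so that $H\le H^*\le H+\eps$. In every round but
the last, the rows with $\delta\ell_i\ge\theta$ have $\sum w_i\ell_i>\eps H$. By
Lemma~\ref{lem:smooth}, $H^*$ then falls by at least
$\frac56\theta\eps H\ge\theta\eps H^*/4$. It starts at $k|U|$ or less and
exceeds $\eps$ while the protocol continues. This gives the bound on the number
of rounds.

{\em Coverage.} Let $F=\sum_i(1-w_i)$ and $R=\kappa-\eps-F$. The optimal clauses
show that $H^*\ge\kappa-F$, so $H\ge R$. Each step increases $F$ by at least
$(1-\eps)\delta H$. So at the end either $R\le\eps$ or
$R\le e^{-(1-\eps)}\kappa$. In both cases $F\ge(1-1/e-O(\eps))\kappa$.

Let $y_i$ be the expected number of bidders that cover $i$. Then $i$ is covered
with probability at least $1-e^{-y_i}$. Summed over the rounds,
$\sum\delta\ell_i\le e^\eps(y_i+\eps/|U|)$. So
$w_i\ge\exp(-c(y_i+\eps/|U|))$ with $c=(1+\theta)e^\eps$, and
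\[
1-w_i\ \le\ c\,(1-e^{-y_i})+c\,\eps/|U| .
\]
Summing over $i$, the expected number of pairs covered is at least $F/c-\eps$.
\end{proof}

\section{Final Remarks}

The lower bound is information-theoretic and relies on blocks that are too
large to be sent. It says nothing about instances with short descriptions,
such as multicommodity flow in a given graph. Likewise, Theorem~\ref{thm:alg}
counts rounds and bits. The time spent within a round depends on how hard it is
to optimize over a block.

The bounds agree only up to logarithmic factors, and only for fixed $\eps$. We
have not determined how the number of rounds of an unrestricted protocol must
grow as $\eps$ tends to zero.

Subadditive valuations lie between our two examples. Feige \cite{Feige} obtains
ratio~2 for them by rounding a packing program. Can that ratio be approached in
polylogarithmically many rounds?

\begin{thebibliography}{99}\small

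\bibitem{AO} Z.~Allen-Zhu and L.~Orecchia.
Using optimization to solve positive LPs faster in parallel.
arXiv:1407.1925. Conference version in {\em SODA}, 2015.

\bibitem{ANRW} N.~Alon, N.~Nisan, R.~Raz and O.~Weinstein.
Welfare maximization with limited interaction. {\em FOCS}, 2015.

\bibitem{Assadi} S.~Assadi.
Combinatorial auctions do need modest interaction. {\em EC}, 2017.

\bibitem{BO} M.~Braverman and R.~Oshman.
A rounds vs.\ communication tradeoff for multi-party set disjointness.
{\em FOCS}, 2017.

\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li and A.~Sidford.
Complexity of highly parallel non-smooth convex optimization.
{\em NeurIPS}, 2019.

\bibitem{CGS} L.~Chen, A.~Graur and A.~Sidford.
Accelerated approximate optimization of multi-commodity flows on directed
graphs. {\em STOC}, 2025.

\bibitem{CY} L.~Chen and M.~Ye.
High-accuracy multicommodity flows via iterative refinement.
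{\em ICALP}, 2024.

\bibitem{CKMST} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman and S.-H. Teng.
Electrical flows, Laplacian systems, and faster approximation of maximum flow
in undirected graphs. {\em STOC}, 2011.

\bibitem{DK} J.~Diakonikolas and G.~Kornowski.
Nearly-tight oracle complexity of packing and covering linear programs.
arXiv:2611.30805, 2026.

\bibitem{DNO} S.~Dobzinski, N.~Nisan and S.~Oren.
Economic efficiency requires interaction. {\em STOC}, 2014.

\bibitem{DNS} S.~Dobzinski, N.~Nisan and M.~Schapira.
Approximation algorithms for combinatorial auctions with complement-free
bidders. {\em Math.\ Oper.\ Res.} 35, 2010.

\bibitem{Feige} U.~Feige.
On maximizing welfare when utility functions are subadditive.
{\em SIAM J.\ Comput.} 39, 2009.

\bibitem{GaK} N.~Garg and J.~K\"onemann.
Faster and simpler algorithms for multicommodity flow and other fractional
packing problems. {\em FOCS}, 1998.

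\bibitem{GrK} M.~D. Grigoriadis and L.~G. Khachiyan.
Coordination complexity of parallel price-directive decomposition.
{\em Math.\ Oper.\ Res.} 21, 1996.

\bibitem{Jansen} K.~Jansen.
Approximation algorithm for the mixed fractional packing and covering problem.
{\em SIAM J.\ Optim.} 17, 2006.

\bibitem{KY} P.~Klein and N.~E. Young.
On the number of iterations for Dantzig-Wolfe optimization and packing-covering
approximation algorithms. {\em SIAM J.\ Comput.} 44, 2015.

\bibitem{Kol} V.~Kolmogorov.
Multiplicative weights for mixed block constraints and maximum multicommodity
flow. arXiv:2611.01920, 2026.

\bibitem{Luby} M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
{\em SIAM J.\ Comput.} 15, 1986.

\bibitem{LN} M.~Luby and N.~Nisan.
A parallel approximation algorithm for positive linear programming.
{\em STOC}, 1993.

\bibitem{MRWZ} M.~W. Mahoney, S.~Rao, D.~Wang and P.~Zhang.
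Approximating the solution to mixed packing and covering LPs in parallel
$\tilde O(\eps^{-3})$ time. {\em ICALP}, 2016.

\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson.
On data structures and asymmetric communication complexity.
{\em J.\ Comput.\ Syst.\ Sci.} 57, 1998.

\bibitem{Nem} A.~Nemirovski.
On parallel complexity of nonsmooth convex optimization.
{\em J.\ Complexity} 10, 1994.

\bibitem{Nes} Y.~Nesterov.
Smooth minimization of non-smooth functions. {\em Math.\ Program.} 103, 2005.

\bibitem{Nisan} N.~Nisan.
The communication complexity of approximate set packing and covering.
{\em ICALP}, 2002.

\bibitem{SV} P.~Sen and S.~Venkatesh.
Lower bounds for predecessor searching in the cell probe model.
{\em J.\ Comput.\ Syst.\ Sci.} 74, 2008.

\bibitem{Young} N.~E. Young.
Sequential and parallel algorithms for mixed packing and covering.
{\em FOCS}, 2001. arXiv:cs/0205039.

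\end{thebibliography}

\end{document}
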